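\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\da}{d_{\operatorname{agm}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\M}{\mathcal M_\theta}
\newcommand{\p}{\mathsf p}
\newcommand{\W}{\mathsf W}

\title{Arithmetic Minimal Times for the Grushin-Like Heat Equation on Twisted Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

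\begin{document}
\maketitle

\begin{abstract}
We consider the heat equation for $\partial_x^2+q(x)^2\partial_y^2$ on a torus obtained by gluing the ends of a cylinder with a rotation of angle $\theta$. The singularity is one circle, of step two. We show that the minimal time of null-controllability is at least the Agmon length that the geodesics normal to the singularity need to reach the closure of the control zone, however many times they cross the cut locus and the singularity. If $q$ is analytic near the singularity, the same length, computed for the open control zone, is an upper bound. In that case, the equation is null-controllable in finite time from every nonempty open set if and only if $\theta/2\pi$ is irrational. Moreover, the minimal time from a rectangle of height $\epsilon$ away from the singularity is then $O(1/\epsilon)$ if and only if $\theta/2\pi$ is badly approximable.
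\end{abstract}

\tableofcontents

\section{Introduction}

On a closed Riemannian manifold, the heat equation can be driven to zero from any open set in any time \cite{LR}. On an almost-Riemannian surface this may fail. Vanlaere \cite{Van} considers structures of Grushin form near the singular curve $\mathcal Z$. At step two, he proves that a control acting away from $\mathcal Z$ needs at least a time given by the Agmon width of a tubular neighborhood of $\mathcal Z$. This neighborhood cannot extend beyond the injectivity radius from $\mathcal Z$.

In the present paper we determine how far this lower bound can be improved on a family of tori that satisfy the assumptions of \cite{Van}. The minimal time turns out to depend on the long-time behavior of the geodesics normal to $\mathcal Z$. An example covered by our results is
\begin{equation}\label{example}
\partial_tf-(\partial_x+\alpha\partial_y)^2f-\sin^2(x)\,\partial_y^2f=\mathbf 1_\omega u
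\qquad\text{on }(\mathbb R/\pi\mathbb Z)\times(\mathbb R/2\pi\mathbb Z).
\end{equation}
It is null-controllable in finite time from every nonempty open set if and only if $\alpha$ is irrational. The time needed from a small set depends on the Diophantine properties of $\alpha$.

\subsection{The sub-Riemannian setting}

Let $\ell>0$ and $q\in C^\infty(\mathbb R,\mathbb R)$. The first assumption below is in force throughout. The second is needed only for upper bounds on the minimal time.
\begin{enumerate}[label=\textbf{A\arabic*},ref=A\arabic*]
\item\label{A1} $q(x+\ell)=-q(x)$ for all $x$, $q>0$ on $(0,\ell)$, and $q'(0)=1$.
\item\label{A2} $q$ is real analytic near $0$.
\end{enumerate}
For $\theta\in\mathbb R$, the \emph{twisted torus} $\M$ is the quotient of $\mathbb R^2$ by
\[
(x,y+2\pi)\sim(x,y),\qquad (x+\ell,y)\sim(x,y+\theta),
\]
and $\p:\mathbb R^2\to\M$ is the projection. We identify functions on $\M$ with their lifts. The orthonormal frame $(\partial_x,\pm q(x)\partial_y)$ defines an almost-Riemannian structure on $\M$. Its singularity is the circle $\mathcal Z=\p(\{0\}\times\mathbb R)$, where the step is two. For the measure $dx\,dy/2\pi$, the sub-Laplacian is
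\[
\Delta=\partial_x^2+q(x)^2\partial_y^2 .
\]
The geodesics normal to $\mathcal Z$, which we simply call \emph{normal geodesics}, are the curves $x\in\mathbb R\mapsto\p(x,y)$. They return to $\mathcal Z$ after each length $\ell$, rotated by $\theta$.

\begin{remark}
Assumptions H0, H0', H2 and H3 of \cite{Van} hold, with $\gamma=1$, $r=1$, a constant density, and $\operatorname{inj}(\mathcal Z)=\ell/2$. The condition $q'(0)=1$ is a normalization: by rescaling $x$ and $t$, for any $q'(0)>0$ all the times below are divided by $q'(0)$. Equation \eqref{example} is the case $q=\sin$, $\ell=\pi$, $\theta=\pi\alpha$, written in the coordinates $(x,y+\alpha x)$.
\end{remark}

\subsection{The control problem and main results}

Given a nonempty open set $\omega\subset\M$, we consider
\begin{equation}\label{system}
\partial_tf-\Delta f=\mathbf 1_\omega u\quad\text{in }(0,T)\times\M,\qquad f(0)=f_0 .
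\end{equation}

\begin{definition}[Null-controllability]
System \eqref{system} is null-controllable in time $T$ if each $f_0\in L^2(\M)$ admits a control $u\in L^2((0,T)\times\M)$ for which $f(T)=0$. The infimum of these times is denoted by $T(\omega)\in[0,\infty]$.
\end{definition}

We define the Agmon distance on the whole real line, across the zeros of $q$:
\[
\da(x)=\Big|\int_0^x|q(s)|\,ds\Big|,\qquad S=\da(\ell).
\]
For $A\subset\M$, with the convention $\inf\emptyset=\infty$, we set
\[
\mathcal T(A)=\sup_{y\in\mathbb R}\ \inf\{\da(x):\ x\in\mathbb R,\ \p(x,y)\in A\}.
\]

\begin{theorem}\label{main}
Let $\theta\in\mathbb R$ and let $\omega\subset\M$ be a nonempty open set.
\begin{enumerate}[label=(\roman*)]
\item Under \ref{A1}, $T(\omega)\ge\mathcal T(\overline\omega)$.
\item Under \ref{A1} and \ref{A2}, $T(\omega)\le\mathcal T(\omega)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:all}
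Assume \ref{A1} and \ref{A2}. If some normal geodesic avoids $\overline\omega$, then $T(\omega)=\infty$. If every normal geodesic meets $\omega$, then $T(\omega)<\infty$. In particular, $T(\omega)$ is finite for every nonempty open set $\omega$ if and only if $\theta/2\pi\notin\mathbb Q$.
\end{corollary}

To see the arithmetic, fix $0<a<b<\ell$ and let
\[
\omega_\epsilon=\p\big((a,b)\times(0,\epsilon)\big),\qquad 0<\epsilon<2\pi .
\]
Let $\gap_m(\theta)$ be the length of the longest arc of $\mathbb R/2\pi\mathbb Z$ that contains none of the points $0,\theta,\dots,(m-1)\theta$. Let $t_1\le t_2\le\cdots$ be the numbers $kS+\da(a)$ and $(k+1)S-\da(b)$, $k\ge0$, listed with multiplicity. Recall that $\alpha\in\mathbb R$ is \emph{badly approximable} if $\inf_{k\ge1}k\dist(k\alpha,\mathbb Z)>0$.

\begin{corollary}\label{cor:rect}
Assume \ref{A1} and \ref{A2}. For every $m\ge2$,
\[
T(\omega_\epsilon)=t_m\qquad\text{whenever}\quad\gap_m(\theta)<\epsilon<\gap_{m-1}(\theta).
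\]
Moreover, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For all $\theta$ and $\epsilon$, $T(\omega_\epsilon)\ge\pi S/\epsilon-S$.
\item $T(\omega_\epsilon)=O(1/\epsilon)$ as $\epsilon\to0$ if and only if $\theta/2\pi$ is badly approximable.
\item Given any function $\Psi:(0,2\pi)\to\mathbb R$, there is a dense $G_\delta$ set of angles $\theta$ for which $\Psi(\epsilon)\le T(\omega_\epsilon)<\infty$ along a sequence $\epsilon\to0$.
\end{enumerate}
\end{corollary}

In comparison, the lower bound of \cite{Van} is $\min\{\da(-L),\da(L)\}$ for some $L<\ell/2$. It is less than $S/2$ for all $\theta$ and $\epsilon$.

\subsection{State of the art}

The existence of a positive minimal time for the Grushin equation controlled from a vertical strip was discovered in \cite{BCG}. Its value was computed in \cite{BMM,BDE,ABM}, and the Grushin sphere was studied in \cite{Tam}.

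Koenig \cite{Koe} proved that null-controllability fails in every time when $\omega$ misses a horizontal strip. The closest works on non-rectangular control zones are those of Duprez and Koenig \cite{DK} and of Dard\'e, Koenig and Royer \cite{DKR}. On a rectangle or a cylinder where $q$ has a single zero, they bound $T(\omega)$ from below using a horizontal segment that avoids $\overline\omega$. They bound it from above when $\omega$ contains a path that runs across the whole domain in the $y$ direction. Theorem \ref{main}(i) extends their lower bound to geodesics that cross the singularity repeatedly, and its proof builds on their ideas.

On surfaces, the separation of variables assumed in \cite{Van} was removed by Boulard, Hayat and Tr\'elat \cite{BHT} for structures that are analytic near the singular circles. They compute the minimal time when $\omega$ contains, in a tube around each circle, the exterior of a sufficiently thin collar. Their coefficients are more general than ours. Their lower bounds, like that of \cite{Van}, come from a tubular neighborhood of $\mathcal Z$.

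In all these positive results at step two, the control zone runs along the whole singularity. From an arbitrary open set, Laurent and L\'eautaud \cite{LL} obtain quantitative \emph{approximate} controllability for analytic structures. Theorem \ref{main}(ii) gives null-controllability from an arbitrarily small disc when $\theta/2\pi$ is irrational. Finally, it is expected in \cite[Section 6]{Van} that a normal geodesic missing the control zone prevents null-controllability in every time. Up to the difference between $\omega$ and $\overline\omega$, Corollary \ref{cor:all} proves this on our tori, together with the converse.

\subsection{Structure of the paper}

Section \ref{sec:sketch} fixes notation and describes the method. Section \ref{sec:spec} contains the spectral analysis. The two parts of Theorem \ref{main} are proved in Sections \ref{sec:lower} and \ref{sec:upper}. The corollaries are proved in Section \ref{sec:appl}.

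\section{Sketch of proofs}\label{sec:sketch}

We work with complex-valued functions and write $G=-\Delta$ and $D=-i\partial_y$. By duality \cite[Theorem 2.44]{Cor}, null-controllability in time $T$ is equivalent to
\begin{equation}\label{obs}
\|e^{-TG}f\|\le C\,\|e^{-tG}f\|_{L^2((0,T)\times\omega)}\qquad\text{for all }f\in L^2(\M).
\end{equation}
The Fourier components of $G$ are the operators
\[
G_n=-\partial_x^2+n^2q(x)^2,\qquad v(x+\ell)=e^{in\theta}v(x),\qquad n\in\mathbb Z .
\]
Let $0\le\lambda_{n,0}\le\lambda_{n,1}\le\cdots$ be their eigenvalues. Let $v_{n,j}$ be associated eigenfunctions, defined on $\mathbb R$ and orthonormal in $L^2(0,\ell)$. The functions $\varphi_{n,j}=v_{n,j}(x)e^{iny}$ form an orthonormal basis of $L^2(\M)$ that diagonalizes $G$ and $D$. We call a \emph{band} the family of those with a given $j$ and a given sign of $n$. Cauchy data are denoted by
\[
W_{n,j}=(v_{n,j},v_{n,j}'),\qquad \W[f]=(f,\partial_xf).
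\]

For the lower bound, we work on the cylinder that covers $\M$, where $q^2$ has infinitely many wells. We build solutions that become large at time $T$, but stay bounded away from one normal segment. We then sum their translates.

For the upper bound, the main step is to transport the observation along a single normal geodesic. On an eigenfunction, the Cauchy data at $(x_1,y)$ are obtained from those at $(x_0,y)$ by a transfer matrix that depends on $(\lambda,n)$. On the first $J$ bands, $|n|$ is a holomorphic function of $\lambda$, up to an exponentially small error. Hermite interpolation then replaces the damped transfer matrix by a \emph{polynomial} in $n$ whose coefficients are Laplace transforms in $\lambda$. Such a multiplier acts by differentiation in $y$ and integration in $t$, so it only uses the solution near the point $(x_0,y)$. The price is the damping $e^{-s|n|}$, where $s$ is the Agmon length travelled. All thresholds are polynomial in $J$, and this allows us to let $J\to\infty$ in a Lebeau--Robbiano iteration.

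Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on fixed data such as $q$, $\theta$, $\omega$ and $T$, but never on $J$, $n$, $j$ or the solution. The same holds for the threshold implicit in ``$J$ large''.

\section{Spectral analysis}\label{sec:spec}

\subsection{Preliminaries}

For $\lambda,\xi\in\mathbb C$, let $\Xi_{x_0,x_1}(\lambda,\xi)$ be the matrix that maps $(v,v')(x_0)$ to $(v,v')(x_1)$ for the solutions of $v''=(\xi^2q^2-\lambda)v$. It is entire in $(\lambda,\xi)$.

\begin{lemma}\label{lem:transfer}
For every $X>0$ there is $C$ such that, for $x_0,x_1\in[-X,X]$,
\[
\|\Xi_{x_0,x_1}(\lambda,\xi)\|\le\exp\Big(|\Re\xi|\,\Big|\int_{x_0}^{x_1}|q|\Big|+C(1+|\lambda|+|\xi|)^{1/2}\Big).
\]
\end{lemma}

\begin{proof}
Set $\Lambda=1+|\lambda|+|\xi|$, $\kappa=(|\xi|^2q^2+\Lambda)^{1/2}$ and $\mathcal E=|v'|^2+\kappa^2|v|^2$. Then
\[
\mathcal E'=2\Re\big((\xi^2q^2-\lambda+\kappa^2)v\overline{v'}\big)+2\kappa\kappa'|v|^2 .
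\]
We have $\big|\xi^2+|\xi|^2\big|=2|\xi||\Re\xi|$, $2|vv'|\le\mathcal E/\kappa$ and $|\kappa'|/\kappa\le|\xi q'|/\kappa\le C\Lambda^{1/2}$. Hence $|\mathcal E'|\le(2|\Re\xi||q|+C\Lambda^{1/2})\mathcal E$. Gronwall's lemma and $1\le\kappa\le C\Lambda$ give the result.
\end{proof}

\begin{lemma}\label{lem:ims}
For $|n|$ large and every $j\ge0$,
\[
\lambda_{n,j}\ge\min\big\{(2j+1)(|n|-C|n|^{2/3}),\ c|n|^{4/3}\big\}-C|n|^{2/3}.
\]
\end{lemma}

\begin{proof}
Let $r=|n|^{-1/3}$. Take smooth $\ell$-periodic functions with $\chi_1^2+\chi_2^2=1$ and $|\chi_i'|\le C/r$. We require $\chi_1=1$ within distance $r$ of $\ell\mathbb Z$, and $\chi_1=0$ beyond distance $2r$. By the IMS localization formula, the quadratic form $\mathcal Q$ of $G_n$ on $(-\ell/2,\ell/2)$ satisfies
\[
\mathcal Q(v)\ge\mathcal Q(\chi_1v)+\mathcal Q(\chi_2v)-Cr^{-2}\|v\|^2 .
\]
We have $q^2\ge cr^2$ on the support of $\chi_2$, and $q^2\ge(1-Cr)^2x^2$ on that of $\chi_1$. It remains to apply the min-max principle to the functions $v$ such that $\chi_1v$ is orthogonal to the first $j$ eigenfunctions of $-\partial_x^2+n^2(1-Cr)^2x^2$ on $\mathbb R$.
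\end{proof}

\subsection{Real spectral analysis}

From now on, $J$ is a large integer and
\[
R=J^9,\qquad N=R^4 .
\]
The next result is an analytic WKB construction at the bottom of a well, in the tradition of \cite{HS}. The normal form of Step 1 is also used in \cite[Section 3]{BHT}. We give a full proof because we need the polynomial dependence on $J$.

\begin{proposition}\label{prop:bands}
Assume \ref{A2}. For $J$ large, there are entire functions $\nu_0,\dots,\nu_{J-1}$ such that
\begin{equation}\label{nu}
\Big|\nu_j(\lambda)-\frac\lambda{2j+1}\Big|\le R\qquad\text{for }\Re\lambda\ge0,
\end{equation}
and such that, for $|n|\ge N$ and $0\le j<J$,
\begin{gather}
\big|\nu_j(\lambda_{n,j})-|n|\big|\le e^{-|n|/R},\qquad |n|-2R\le\lambda_{n,j}<2J|n|\le\lambda_{n,J},\label{quant}\\
\sup_{\mathbb R}|W_{n,j}|\le Cn^2,\qquad |W_{n,j}(0)|\ge e^{-C(J|n|)^{1/2}}.\label{cauchy}
\end{gather}
\end{proposition}

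\begin{proof}
\underline{Step 1: normal form.} Near $0$, put
\[
z=c_0\,x\exp\int_0^x\Big(\frac1{q(s)}-\frac1s\Big)ds,\qquad\beta=(z/q)^{1/2}.
\]
Then $q\partial_x=z\partial_z$ and $q'+2q\beta'/\beta=1$. We fix $c_0>0$ so large that $x$ and $\beta^{\pm1}$ are holomorphic functions of $z$ near $\{|z|\le1\}$, with $|x|<\ell/2$ there. Since $\da'=q$ on $(-\ell,\ell)$, a direct computation gives
\begin{equation}\label{nf}
(-\partial_x^2+\xi^2q^2-\lambda)\big(e^{-\xi\da}\beta\,g(z)\big)=e^{-\xi\da}\beta\,(\xi\mathcal N-\mathcal L-\lambda)g .
\end{equation}
Here $\mathcal N=2z\partial_z+1$, and $\mathcal L=\beta^{-1}\partial_x^2\beta$ is a second-order operator in $z$. Its coefficients are holomorphic near the closed unit disc and real on the real axis.

\medskip
\underline{Step 2: formal solution.} Fix $j<J$. We solve $(\xi\mathcal N-\mathcal L-\lambda)g=0$ in formal series
\[
\xi=\sum_{k\ge0}a_k\lambda^{1-k},\qquad g=\sum_{k\ge0}g_k\lambda^{-k},\qquad a_0=\frac1{2j+1},\quad g_0=z^j .
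\]
For $k\ge1$ the equation reads
\[
(a_0\mathcal N-1)g_k+(2j+1)a_kz^j=f_k,\qquad f_k:=\mathcal Lg_{k-1}-\sum_{i=1}^{k-1}a_i\mathcal Ng_{k-i}.
\]
Since $(a_0\mathcal N-1)z^m=\frac{2(m-j)}{2j+1}z^m$, it has a unique solution such that $g_k$ has no term in $z^j$. By induction, $a_k$ is real and $g_k$ vanishes at $0$ to order at least $(j-2k)_+$.

For $0\le\delta\le1/J$, we use the submultiplicative norm $\|\sum c_mz^m\|_\delta=\sum|c_m|(1-\delta)^m$. Note that $(1-\delta)^j\ge1/e$. Comparing coefficients, we find, for $0\le\delta'<\delta$,
\[
|a_k|\le e\|f_k\|_\delta,\qquad\|g_k\|_\delta\le\|\mathcal Ng_k\|_\delta\le4J^2\|f_k\|_\delta,\qquad
\|\mathcal Lg\|_\delta\le\frac{C}{\delta-\delta'}\|\mathcal Ng\|_{\delta'} .
\]
We claim that $\|f_k\|_\delta\le J^{6k-3}k!\,\delta^{-k}$ for all $\delta\in(0,1/J]$. For $k=1$, take $\delta'=0$. For $k\ge2$, take $\delta'=(1-1/k)\delta$. The induction hypothesis and $\sum_{i=1}^{k-1}i!(k-i)!\le k!$ give
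\[
\|\mathcal Lg_{k-1}\|_\delta\le CJ^{6k-7}k!\,\delta^{-k},\qquad
\sum_{i=1}^{k-1}|a_i|\,\|\mathcal Ng_{k-i}\|_\delta\le CJ^{6k-4}k!\,\delta^{-k}.
\]
This proves the claim for $J$ large. Setting $B=J^8$ and $\|\cdot\|_*=\|\cdot\|_{1/J}$, we deduce that
\begin{equation}\label{gevrey}
|a_k|,\ \|g_k\|_*,\ \|\mathcal Ng_k\|_*,\ \|\mathcal Lg_k\|_*\ \le\ \frac{B^kk!}{k^2},\qquad k\ge1 .
\end{equation}

\underline{Step 3: Borel summation.} Let $s_0=1/(4B)$ and
\[
\nu_j(\lambda)=a_0\lambda+a_1+\int_0^{s_0}e^{-\lambda s}\sum_{k\ge1}a_{k+1}\frac{s^{k-1}}{(k-1)!}\,ds .
\]
By \eqref{gevrey}, the $k$-th term of the series is at most $B^24^{1-k}(s/s_0)^{k-1}$ in modulus. This gives \eqref{nu}, and $|\nu_j'|\le2$ on $[0,\infty)$.

Let $\lambda\ge N/2$ be real. Set $K=\lfloor\lambda s_0\rfloor$ and $\xi_K=\sum_{k=0}^Ka_k\lambda^{1-k}$. The difference $\nu_j(\lambda)-\xi_K$ is the integral over $(0,s_0)$ of the terms with $k\ge K$, minus the integral over $(s_0,\infty)$ of those with $k<K$. In the latter we use $(s/s_0)^{k-1}\le e^{(K-2)(s/s_0-1)}$. We obtain
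\[
|\nu_j(\lambda)-\xi_K|\le CBe^{-K}.
\]

Now let $g=\sum_{k=0}^Kg_k\lambda^{-k}$. The numbers $\epsilon_k=B^kk!\lambda^{-k}$ satisfy $\epsilon_k\le\epsilon_{k-1}/4$ for $1\le k\le K$. Hence $\|g\|_*\le2$ and $\|\mathcal Ng\|_*\le2J$. By construction,
\[
(\xi_K\mathcal N-\mathcal L-\lambda)g=\sum_{\substack{1\le i,k\le K\\ i+k>K}}\lambda^{1-i-k}a_i\mathcal Ng_k-\lambda^{-K}\mathcal Lg_K .
\]
With \eqref{gevrey}, this yields
\begin{equation}\label{residual}
\|(\nu_j(\lambda)\mathcal N-\mathcal L-\lambda)g\|_*\le C\lambda e^{-K}.
\end{equation}
We also need a lower bound on $g$. For $\lambda^{-1/4}\le z\le2\lambda^{-1/4}$, the vanishing order of the $g_k$ gives
\begin{equation}\label{glower}
|g(z)-z^j|\le e\,z^j\sum_{k=1}^K\epsilon_k\lambda^{\min(2k,j)/4}\le\tfrac12z^j .
\end{equation}
Indeed, $\epsilon_k\le(R/\lambda)^k$ for $k\le J$, and $\sum_{J<k\le K}\epsilon_k\le(R/\lambda)^J$, while $R\lambda^{-1/2}\le2/R$.

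\medskip
\underline{Step 4: the eigenvalues.} Let $|n|\ge N$. By \eqref{nu} and the intermediate value theorem, there is a real number $\lambda=\lambda_j^*$ with
\[
\nu_j(\lambda_j^*)=|n|,\qquad\big|\lambda_j^*-(2j+1)|n|\big|\le(2j+1)R .
\]
Let $\chi$ be a fixed cutoff, equal to $1$ near $0$ and supported in $\{|z|<1/4\}$. The function $\phi=\chi e^{-|n|\da}\beta g$ is compactly supported in $(-\ell/2,\ell/2)$, so it defines an element of the domain of $G_n$. By \eqref{nf}, \eqref{residual} and \eqref{glower},
\[
\|(G_n-\lambda)\phi\|\le C\lambda\big(e^{-K}+e^{-c|n|}\big),\qquad\|\phi\|\ge e^{-C\lambda^{1/2}} .
\]
Here $K\ge J|n|/(9R)$ and $\lambda^{1/2}\le|n|/R$. As $G_n$ is self-adjoint, it has an eigenvalue within $\frac12e^{-|n|/R}$ of $\lambda_j^*$ when $J$ is large.

These $J$ eigenvalues increase strictly with $j$, and they lie in $[\,|n|-2R,\,2J|n|)$. Lemma \ref{lem:ims} gives $\lambda_{n,J}\ge2J|n|$. They are therefore exactly $\lambda_{n,0},\dots,\lambda_{n,J-1}$. Since $|\nu_j'|\le2$, \eqref{quant} follows.

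\medskip
\underline{Step 5: the Cauchy data.} The upper bound in \eqref{cauchy} follows from $\|v_{n,j}''\|_{L^2(0,\ell)}\le Cn^2$ and Sobolev's inequality. Next, $n^2\|qv_{n,j}\|^2\le2J|n|$. So at least half of the mass of $v_{n,j}$ on $(-\ell/2,\ell/2)$ lies in $\{|x|\le C(J/|n|)^{1/2}\}$. On this set $|n|\da\le CJ$, and Lemma \ref{lem:transfer} gives $|v_{n,j}|\le e^{C(J|n|)^{1/2}}|W_{n,j}(0)|$. The lower bound follows.
\end{proof}

\subsection{Complex spectral analysis}

Here we do not assume \ref{A2}. Let $P_\xi=-\partial_x^2+\xi^2q^2$ on $L^2(\mathbb R)$, with domain $H^2(\mathbb R)$. For a real function $\psi$, let
\[
P_\xi^\psi=e^{\xi\psi}P_\xi e^{-\xi\psi}=-\partial_x^2+\xi(2\psi'\partial_x+\psi'')+\xi^2(q^2-\psi'^2),
\]
with the same domain. The next proof adapts to infinitely many wells two ideas of \cite{DKR}: a rotated Agmon identity, and comparison with the complex harmonic oscillator.

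\begin{proposition}\label{prop:res}
Let $\alpha_0\in(0,\pi/2)$ and $\epsilon\in(0,1/2)$. Let $\psi$ be smooth, with $\psi''$ bounded, $|\psi'|\le(1-\epsilon)|q|$, and $\psi'=0$ within some fixed distance of $\ell\mathbb Z$. Then, for $|\xi|$ large, $|\arg\xi|\le\alpha_0$ and $|\zeta-1|=\epsilon$, the operator $P_\xi^\psi-\xi\zeta$ is invertible, and
\[
\|(P_\xi^\psi-\xi\zeta)^{-1}\|_{L^2\to L^\infty}\le C .
\]
\end{proposition}

\begin{proof}
Write $\xi=\rho e^{i\alpha}$. For $v\in H^2(\mathbb R)$, set $f=(P_\xi^\psi-\xi\zeta)v$ and $M=\|v\|+\|f\|/\rho$. The operator $2\psi'\partial_x+\psi''$ is skew-symmetric. Taking the real part of $e^{-i\alpha}\langle f,v\rangle$ therefore gives
\begin{equation}\label{coercive}
\|v'\|^2+\rho^2\|qv\|^2\le C\rho M^2 .
\end{equation}

The spectrum of $-\partial_x^2+e^{2i\alpha}x^2$ is $e^{i\alpha}\{1,3,5,\dots\}$ \cite{Dav}, and its domain does not depend on $\alpha$. By scaling and by compactness in $(\alpha,\zeta)$,
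\[
\rho\|w\|\le C\|(-\partial_x^2+\xi^2x^2-\xi\zeta)w\|
\]
for compactly supported $w\in H^2(\mathbb R)$. Let $r=\rho^{-2/5}$ and $\chi_k(x)=\chi((x-k\ell)/r)$, where $\chi\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. On the support of $\chi_k$, we have $\psi'=0$ and $|q^2-(x-k\ell)^2|\le Cr^3$. We apply the last inequality to translates of the $\chi_kv$ and sum the squares. Using \eqref{coercive}, we get
\[
\Big\|\sum_k\chi_kv\Big\|\le\frac C\rho\Big(\|f\|+r^{-1}\|v'\|+(r^{-2}+\rho^2r^3)\|v\|\Big)\le\frac C\rho\|f\|+C\rho^{-1/10}M .
\]
On the support of $1-\sum_k\chi_k$ we have $|q|\ge cr$. So \eqref{coercive} bounds the rest of $v$ by $C\rho^{-1/10}M$. For $\rho$ large we obtain $M\le C\|f\|/\rho$, and then $\|v\|_{H^1}\le C\|f\|$.

The adjoint operator is $P_{\bar\xi}^{-\psi}-\bar\xi\bar\zeta$, which satisfies the same estimate. Invertibility follows.
\end{proof}

\section{Proof of Theorem \ref{main}(i): the lower bound}\label{sec:lower}

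Let $0<T<\tau<\mathcal T(\overline\omega)$. We disprove \eqref{obs} in time $T$.

\subsection{Solutions on the covering cylinder}

After a translation in $y$, we may assume that $\p(x,0)\notin\overline\omega$ whenever $\da(x)\le\tau$. By compactness, there is $r_0\in(0,\pi)$ such that
\begin{equation}\label{avoid}
\p(x,y)\in\omega\quad\Longrightarrow\quad\da(x)>\tau\ \text{ or }\ \dist(y,2\pi\mathbb Z)\ge r_0 .
\end{equation}
Define $\alpha_0\in(0,\pi/2)$ by $r_0\tan\alpha_0=4\tau$. Then choose $0<\epsilon<\min(\frac12,\cos\alpha_0)$ so small that
\begin{equation}\label{eps}
T_\epsilon:=(1+2\epsilon)T<(1-2\epsilon)\tau-\epsilon,\qquad3\epsilon T<(1-2\epsilon)\da(\pm\ell/2)-\epsilon .
\end{equation}
Let $\psi(x)=(1-\epsilon)\big|\int_0^x\chi_1|q|\big|$, where $\chi_1$ is smooth, $\ell$-periodic, valued in $[0,1]$, and zero near $\ell\mathbb Z$. If $\chi_1=1$ outside a small enough neighborhood of $\ell\mathbb Z$, then
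\begin{equation}\label{psi}
\psi\ge\max\{0,\ (1-2\epsilon)\da-\epsilon\}.
\end{equation}
In particular, $\psi$ grows at least linearly. Proposition \ref{prop:res} applies to the weight $\psi$ and to the weight $0$.

Let $\chi_0$ be a cutoff equal to $1$ near $0$ and supported where $\psi=0$. Set $g_\xi=\xi^{1/4}\chi_0e^{-\xi x^2/2}$, which is bounded in $L^2(\mathbb R)$ for $|\arg\xi|\le\alpha_0$. For $|\xi|$ large in this sector, define
\[
w(t,\cdot,\xi)=\frac{\xi}{2\pi i}\oint_{|\zeta-1|=\epsilon}e^{-t\xi\zeta}(\xi\zeta-P_\xi)^{-1}g_\xi\,d\zeta .
\]
This function is holomorphic in $\xi$ and solves $(\partial_t+P_\xi)w=0$. Multiplication by $e^{-\xi\psi}$ preserves $H^2(\mathbb R)$ and fixes $g_\xi$. Hence $(\xi\zeta-P_\xi)^{-1}g_\xi=e^{-\xi\psi}(\xi\zeta-P_\xi^\psi)^{-1}g_\xi$. For $t\ge0$ we deduce that
\begin{equation}\label{wupper}
|w(t,x,\xi)|\le C|\xi|\,e^{-t(\Re\xi-\epsilon|\xi|)-\psi(x)\Re\xi}\le C|\xi|\,e^{-\psi(x)\Re\xi}.
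\end{equation}
For a large integer $n$, the operator $P_n$ is self-adjoint and $w(t,\cdot,n)=e^{-tP_n}\mathbf 1_{\{|P_n-n|<\epsilon n\}}g_n$. Moreover $\|g_n\|\to\pi^{1/4}>1$ and $\|(P_n-n)g_n\|=O(n^{1/2})$. Thus, for $n$ large,
\begin{equation}\label{wlower}
\|w(T,\cdot,n)\|_{L^2(\mathbb R)}\ge e^{-(1+\epsilon)Tn}.
\end{equation}

We superpose these solutions as in \cite{Koe,DK,DKR}, with Lindel\"of's summation method \cite{Lin} in place of Runge's theorem. Fix a large integer $n_0$. For $0<\delta\le r_0/\pi$, set
\[
\tilde f_\delta(t,x,y)=\sum_{n>n_0}e^{T_\epsilon n-\delta n\log n}\,w(t,x,n)\,e^{iny}.
\]

\begin{lemma}\label{lem:lindelof}
There is $C$, independent of $\delta$, such that $|\tilde f_\delta(t,x,y)|\le Ce^{-\psi(x)}$ whenever $t\ge0$ and $\p(x,y)\in\omega$.
\end{lemma}

\begin{proof}
Suppose first that $\da(x)>\tau$. By \eqref{eps} and \eqref{psi}, $\psi(x)-T_\epsilon$ is bounded below by a positive constant, and it suffices to sum \eqref{wupper}.

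Otherwise, by \eqref{avoid}, we may take $y\in[r_0,2\pi-r_0]$. Let $\Sigma=n_0+\frac12+\{|\arg\xi|\le\alpha_0\}$. On $\partial\Sigma$, and on the segments of $\Sigma$ where $\Re\xi\in\mathbb Z+\frac12$, we have
\[
\Big|\frac{e^{i\xi y}}{e^{2\pi i\xi}-1}\Big|\le Ce^{-r_0|\Im\xi|},\qquad
|e^{-\delta\xi\log\xi}|\le e^{-\delta\Re\xi\log|\xi|}\,e^{r_0|\Im\xi|/2}.
\]
For fixed $\delta$, we apply the residue theorem and send the vertical segment to infinity. This gives
\[
\tilde f_\delta(t,x,y)=\int_{\partial\Sigma}e^{T_\epsilon\xi-\delta\xi\log\xi}\,w(t,x,\xi)\,\frac{e^{i\xi y}}{e^{2\pi i\xi}-1}\,d\xi .
\]
On $\partial\Sigma$ we have $r_0|\Im\xi|/2=2\tau(\Re\xi-n_0-\frac12)$. Since $T_\epsilon<\tau$, the integrand is at most $C|\xi|e^{-\tau\Re\xi}e^{-\psi(x)}$, uniformly in $\delta$.
\end{proof}

\subsection{Periodization}

Define
\[
f_\delta(t,x,y)=\sum_{k\in\mathbb Z}\tilde f_\delta(t,x+k\ell,y-k\theta).
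\]
For fixed $\delta$, the double series in $k$ and $n$ converges locally uniformly, by \eqref{wupper}. It defines a continuous distributional solution of the heat equation on $[0,T]\times\M$. Testing against the $\varphi_{n,j}$ shows that $f_\delta(t)=e^{-tG}f_\delta(0)$. The points $(x+k\ell,y-k\theta)$ all have the same projection. So, by Lemma \ref{lem:lindelof}, $f_\delta$ is bounded on $(0,T)\times\omega$ uniformly in $\delta$.

On the other hand, $\psi(x)\ge3\epsilon T$ for $|x|\ge\ell/2$. We keep only the $n$-th Fourier coefficient of $f_\delta(T)$ on $\{|x|<\ell/2\}$. By \eqref{wupper} and \eqref{wlower},
\[
\|f_\delta(T)\|\ge e^{T_\epsilon n-\delta n\log n}\big(e^{-(1+\epsilon)Tn}-Cne^{-(1+2\epsilon)Tn}\big)\ge\tfrac12e^{\epsilon Tn-\delta n\log n}
\]
for all $n$ beyond a threshold independent of $\delta$. Letting $\delta\to0$ and then $n\to\infty$, we see that $\|f_\delta(T)\|$ is unbounded. Hence \eqref{obs} fails. \qed

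\section{Proof of Theorem \ref{main}(ii): the upper bound}\label{sec:upper}

Assume \ref{A2} and let $T>\mathcal T(\omega)$. Fix $\tau,\eta>0$ such that
\[
\mathcal T(\omega)<\tau-2\eta,\qquad\tau+2\eta<T,
\]
and fix $X\ge\ell$ with $\da(\pm X)\ge\tau$. Since $\omega$ is open, each $y$ admits an $x$ with $\da(x)<\tau-2\eta$ and $\p(x,y)\in\omega\setminus\mathcal Z$. The same $x$ works for nearby values of $y$. By compactness of the circle, there is a compact set $\mathcal K\subset\omega\setminus\mathcal Z$ such that
\begin{equation}\label{hit}
\text{for every }y\in\mathbb R\text{ there is }x_y\text{ with }\da(x_y)\le\tau-2\eta\text{ and }\p(x_y,y)\in\mathcal K .
\end{equation}
We enlarge $\mathcal K$ so that its interior is nonempty.

\subsection{Three classical tools}

\begin{lemma}\label{lem:analytic}
Let $f$ be a smooth solution of $(\partial_t+G)f=0$. For $0<h\le\min(1,t)$ and $k\ge0$,
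\[
\sup_{\mathcal K}|\W[D^kf(t)]|\le C^{k+1}(k+1/h)^{k+2}\,\|f\|_{L^2((t-h,t)\times\omega)} .
\]
\end{lemma}

\begin{proof}
For $s\in[\frac12,1]$, let $U_s=(t-sh,t]\times\{\dist(\cdot,\mathcal K)<sr\}$. Here the distance is the flat one, and $r$ is so small that $\{\dist(\cdot,\mathcal K)\le r\}\subset\omega\setminus\mathcal Z$. The equation is uniformly parabolic on $U_1$. For any solution $w$, Caccioppoli's inequality and interior regularity give
\[
\|Dw\|_{L^2(U_s)}\le C\Big(\frac1\delta+\frac1h\Big)\|w\|_{L^2(U_{s+\delta})},\qquad
\sup_{\mathcal K}|\W[w(t)]|\le Ch^{-3/2}\|w\|_{L^2(U_{1/2})}.
\]
Each $D^if$ is a solution. We apply the first inequality $k$ times with $\delta=1/(2k)$, and then the second.
\end{proof}

\begin{lemma}\label{lem:E}
There is a probability measure on $[0,\eta]$ whose Laplace transform $E$ satisfies
\[
|E(\lambda)|\le2e^{-c|\lambda|^{3/4}}\quad\text{for }\Re\lambda\ge0,\qquad
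e^{-C\lambda^{3/4}}\le E(\lambda)\le1\quad\text{for }\lambda\ge0 .
\]
\end{lemma}

\begin{proof}
Take $b_k$ proportional to $k^{-4/3}$, with $\sum_{k\ge1}b_k=\eta$, and convolve the uniform measures on the intervals $[0,b_k]$. Then $E(\lambda)=\prod_k(1-e^{-b_k\lambda})/(b_k\lambda)$. For $\Re\lambda\ge0$, the $k$-th factor has modulus at most $\min(1,2/|b_k\lambda|)$. For $\lambda\ge0$ it is at least $1/(1+b_k\lambda)$, and $\sum_k\log(1+b_k\lambda)\le C\lambda^{3/4}$.
\end{proof}

\begin{lemma}\label{lem:LR}
Let $\Lambda\ge1$. If $f$ is a linear combination of the $\varphi_{n,j}$ with $\lambda_{n,j}+n^2\le\Lambda^2$, then $\|f\|\le e^{C\Lambda}\|f\|_{L^2(\mathcal K)}$.
\end{lemma}

\begin{proof}
We use the spectral inequality of \cite{LR,JL}. On a closed connected Riemannian manifold, it bounds the $L^2$ norm of a sum of Laplace eigenfunctions with eigenvalues at most $\Lambda^2$ by $Ce^{C\Lambda}$ times its $L^2$ norm on a given nonempty open set. Apply it to $\M\times\mathbb S^1_w$, with the metric
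\[
dx^2+(1+q^2)^{-1}dy^2+(1+q^2)\,dw^2 .
\]
For this metric, $\varphi_{n,j}$ is a Laplace eigenfunction with eigenvalue $\lambda_{n,j}+n^2$.
\end{proof}

\subsection{Transport along a normal geodesic}

We split the indices $(n,j)$ into
\[
\mathcal I_{\rm band}=\{|n|>N,\ j<J\},\qquad\mathcal I_{\rm low}=\{|n|\le N,\ \lambda_{n,j}\le N^2\},
\]
and the complement $\mathcal I_{\rm high}$ of their union. For a finite sum $g=\sum_{\mathcal I_{\rm band}}c_{n,j}\varphi_{n,j}$ and $\sigma=\pm1$, we write $g_{j,\sigma}=\sum_{\sigma n>N}c_{n,j}\varphi_{n,j}$ for its component in one band.

\begin{proposition}\label{prop:transport}
Let $J$ be large and let $g$ be such a sum. Let $j<J$, $\sigma=\pm1$, $y\in\mathbb R$, $x_0,x_1\in[-X,X]$ and $s\ge\big|\int_{x_0}^{x_1}|q|\big|$. Then
\begin{multline*}
\big|\W[E(G)e^{-s|D|}g_{j,\sigma}](x_1,y)\big|\le e^N\max_{k\le R^2}\ \sup_{0\le t\le\tau}\big|\W[D^ke^{-tG}g](x_0,y)\big|\\
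+\sum_{(n,i)\in\mathcal I_{\rm band}}|c_{n,i}|\,e^{-\tau|n|+|n|^{4/5}} .
\end{multline*}
\end{proposition}

\begin{proof}
\underline{Step 1: interpolation.} Let $\Re\lambda\ge R^2$. By \eqref{nu}, the $2J$ nodes $\pm\nu_i(\lambda)$ are at mutual distance at least $|\lambda|/(2J^2)-2R\ge4$. They also satisfy $\Re\nu_i(\lambda)\ge1$ and $|\nu_i(\lambda)|\le2|\lambda|-1$. Set $p=\lceil\tau R\rceil$ and
\[
Q(\lambda,\xi)=\prod_{i<J}\big(\xi^2-\nu_i(\lambda)^2\big)^p,\qquad
\Theta(\lambda,\xi)=E(\lambda)\,e^{-s\sigma\xi}\,\Xi_{x_0,x_1}(\lambda,\xi).
\]
The degree of $Q$ in $\xi$ is $m=2Jp\le R^2$.

Let $\Gamma_\lambda$ be the circle of radius $1$ centered at $\sigma\nu_j(\lambda)$. For $\zeta\in\Gamma_\lambda$ we have $|Q(\lambda,\zeta)|\ge1$, $|\zeta|\le2|\lambda|$ and $\sigma\Re\zeta\ge0$. By the assumption on $s$, the factor $e^{-s\sigma\zeta}$ compensates the first term of the exponent in Lemma \ref{lem:transfer}. With Lemma \ref{lem:E}, we get
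\begin{equation}\label{Theta}
\|\Theta(\lambda,\zeta)\|\le Ce^{-c|\lambda|^{3/4}},\qquad\zeta\in\Gamma_\lambda .
\end{equation}
Consider the Hermite interpolation polynomial
\[
H(\lambda,\xi)=\frac1{2\pi i}\oint_{\Gamma_\lambda}\frac{\Theta(\lambda,\zeta)}{Q(\lambda,\zeta)}\,\frac{Q(\lambda,\zeta)-Q(\lambda,\xi)}{\zeta-\xi}\,d\zeta=\sum_{k<m}H_k(\lambda)\xi^k .
\]
The matrices $H_k$ are holomorphic on $\{\Re\lambda\ge R^2\}$. The difference quotient is a polynomial in $\xi$ with coefficients bounded by $(4|\lambda|)^m$. Therefore
\[
|\lambda|^2\|H_k(\lambda)\|\le C(4|\lambda|)^{m+2}e^{-c|\lambda|^{3/4}}\le e^{Cm\log m}\le e^{R^3}.
\]
Laplace inversion along the line $\Re\lambda=R^2$ gives matrices $\Phi_k(t)$ such that
\begin{equation}\label{laplace}
H_k(\lambda)=\int_0^\infty e^{-\lambda t}\Phi_k(t)\,dt\quad\text{for }\lambda>R^2,\qquad\|\Phi_k(t)\|\le e^{R^3+R^2t}.
\end{equation}

\underline{Step 2: evaluation on the spectrum.} Let $(n,i)\in\mathcal I_{\rm band}$ and $\lambda=\lambda_{n,i}$. By \eqref{quant}, $n$ lies within $e^{-|n|/R}$ of the node $\sgn(n)\nu_i(\lambda)$. Hence
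\[
|Q(\lambda,n)|\le e^{-\tau|n|}(4\lambda)^m,\qquad\dist(n,\Gamma_\lambda)\ge\tfrac12 .
\]
Moreover, $n$ is inside $\Gamma_\lambda$ exactly when $(i,\sgn n)=(j,\sigma)$. Let $\mathbf 1_{n,i}$ be $1$ in that case and $0$ otherwise. Cauchy's formula and \eqref{Theta} give
\[
\|H(\lambda,n)-\mathbf 1_{n,i}\Theta(\lambda,n)\|\le Ce^{-\tau|n|}(4\lambda)^m .
\]
Truncating the integrals \eqref{laplace} at $t=\tau$ changes $H(\lambda,n)$ by at most $m|n|^me^{R^3-(\lambda-R^2)\tau}$.

Now $|n|-2R\le\lambda\le n^2$, $m\le|n|^{1/2}$ and $R^3\le|n|^{3/4}$. Also, $\Xi_{x_0,x_1}(\lambda,n)W_{n,i}(x_0)=W_{n,i}(x_1)$, and $|W_{n,i}(x_0)|\le Cn^2$. For $J$ large, we obtain
\[
\Big|\mathbf 1_{n,i}E(\lambda)e^{-s|n|}W_{n,i}(x_1)-\sum_{k<m}\int_0^\tau\Phi_k(t)\,n^ke^{-\lambda t}W_{n,i}(x_0)\,dt\Big|\le e^{-\tau|n|+|n|^{4/5}} .
\]
We multiply by $c_{n,i}e^{iny}$ and sum over $(n,i)$. Since $m\tau e^{R^3+R^2\tau}\le e^N$, the proposition follows.
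\end{proof}

\subsection{Observability of the bands and the low frequencies}

\begin{proposition}\label{prop:partial}
Let $J$ be large and $h=J^{-1/2}$. Every finite linear combination $f$ of the $\varphi_{n,j}$ with $(n,j)\in\mathcal I_{\rm band}\cup\mathcal I_{\rm low}$ satisfies
\[
\|e^{-\tau|D|}e^{-2hG}f\|\le e^{CN}\mathcal O,\qquad\text{where }\mathcal O=\|e^{-tG}f\|_{L^2((0,\tau+\eta)\times\omega)} .
\]
\end{proposition}

\begin{proof}
Write $e^{-hG}f=f^{\rm band}+f^{\rm low}$ according to the two sets of indices.

\medskip
\underline{Step 1: removing the low frequencies.} Let
\[
\Pi(\xi)=\frac1{(2N+1)!}\prod_{|k|\le N}(\xi-k),\qquad
g=\Pi(D)e^{-hG}f=\Pi(D)f^{\rm band}=\sum_{\mathcal I_{\rm band}}c_{n,j}\varphi_{n,j}.
\]
We expand $\Pi$ and apply Lemma \ref{lem:analytic} to each term. For $k\le R^2=N^{1/2}$ and $0\le t\le\tau$, this gives
\[
\sup_{\mathcal K}|\W[D^ke^{-tG}g]|\le\frac{(CN)^{2N+3+R^2}}{(2N+1)!}\,\mathcal O\le e^{CN}\mathcal O .
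\]
Set $M=\max|c_{n,j}|e^{-(\tau-\eta)|n|}$, which is finite. For $J$ large, $J\sum_{|n|>N}e^{-\eta|n|+|n|^{4/5}}\le\frac12$. So, whenever $\p(x_0,y)\in\mathcal K$, Proposition \ref{prop:transport} reads
\begin{equation}\label{key}
\big|\W[E(G)e^{-s|D|}g_{j,\sigma}](x_1,y)\big|\le e^{CN}\mathcal O+\tfrac12M .
\end{equation}

\underline{Step 2: the bands.} By \eqref{hit}, we may use \eqref{key} for \emph{every} $y$, with $x_0=x_y$, $x_1=0$ and $s=\tau-2\eta$. Taking Fourier coefficients in $y$, we find
\[
|c_{n,j}|\,E(\lambda_{n,j})\,e^{-(\tau-2\eta)|n|}\,|W_{n,j}(0)|\le e^{CN}\mathcal O+\tfrac12M,\qquad(n,j)\in\mathcal I_{\rm band}.
\]
By Lemma \ref{lem:E}, \eqref{quant} and \eqref{cauchy}, and since $J\le|n|^{1/36}$,
\[
E(\lambda_{n,j})|W_{n,j}(0)|\ge e^{-C(J|n|)^{3/4}}\ge e^{-\eta|n|}.
\]
Hence $M\le2e^{CN}\mathcal O$. As $|\Pi(n)|\ge1$ for $|n|>N$, we conclude that
\begin{equation}\label{bandbound}
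\|e^{-\tau|D|}f^{\rm band}\|\le M\le e^{CN}\mathcal O .
\end{equation}

\underline{Step 3: a local bound without damping.} To reach $f^{\rm low}$, we must bound the band part on $\mathcal K$ without the factor $e^{-\tau|D|}$. We claim that
\[
\sup_{\mathcal K}|E(G)e^{-s|D|}g_{j,\sigma}|\le e^{CN}e^{-(N+1)s}\,\mathcal O\qquad\text{for all }s\ge0 .
\]
For $s\le\tau$, this follows from \eqref{key} with $x_1=x_0\in[0,\ell]$. For $s\ge\tau$, we sum the series defining $g_{j,\sigma}$ directly. By \eqref{cauchy}, its terms are at most $CMn^2e^{-\eta|n|}e^{-(N+1)(s-\tau)}$, which proves the claim.

For $|n|>N$, Euler's Beta integral gives
\[
\frac1{\Pi(n)}=\sgn(n)\,(2N+1)\int_0^\infty e^{-s|n|}\,e^{Ns}(1-e^{-s})^{2N}\,ds .
\]
We integrate the claim against this kernel and sum over the $2J$ bands. This yields
\[
\sup_{\mathcal K}|E(G)f^{\rm band}|\le e^{CN}\mathcal O .
\]

\underline{Step 4: the low frequencies.} The function $E(G)e^{-hG}f$ is an average of $e^{-tG}f$ over $t\in[h,h+\eta]$. By Lemma \ref{lem:analytic}, it is bounded on $\mathcal K$ by $Ch^{-2}\mathcal O$. Subtracting the band part, we get $\sup_{\mathcal K}|E(G)f^{\rm low}|\le e^{CN}\mathcal O$. Lemma \ref{lem:LR} with $\Lambda=2N$ then gives $\|E(G)f^{\rm low}\|\le e^{CN}\mathcal O$.

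By Lemma \ref{lem:E}, $e^{-h\lambda}\le e^{C/h^3}E(\lambda)$ for $\lambda\ge0$, and $h^{-3}\le N$. Thus $\|e^{-hG}f^{\rm low}\|\le e^{CN}\mathcal O$. Together with \eqref{bandbound}, this proves the proposition.
\end{proof}

\subsection{End of the proof}

We use Miller's telescoping form \cite{Mil} of the Lebeau--Robbiano iteration. By density, it suffices to prove \eqref{obs} for a finite linear combination $f_0$ of the $\varphi_{n,j}$. Set
\[
f(t)=e^{-tG}f_0,\qquad F(t)=\|e^{-\tau|D|}f(t)\|,\qquad\mathcal O_T=\|f\|_{L^2((0,T)\times\omega)} .
\]
Let $J$ be large and $h=J^{-1/2}$. On $\mathcal I_{\rm high}$ we have $\lambda_{n,j}\ge J\max(|n|,N)$, by \eqref{quant} and the definition of $\mathcal I_{\rm low}$. Hence $h\lambda_{n,j}-\tau|n|\ge J^{1/2}N/2$ there. The corresponding part of $f$ therefore satisfies
\[
\|f^{\rm high}(2h)\|\le e^{-J^{1/2}N/2}F(h).
\]
We apply Proposition \ref{prop:partial} to $f(2h)-f^{\rm high}(2h)$, noting that $2h+\tau+\eta<T$. We obtain a constant $C_1>0$, independent of $J$ and $f_0$, such that
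\[
F(4h)\le e^{C_1N}\big(\mathcal O_T+e^{-J^{1/2}N/2}F(h)\big).
\]

Take $J=16^k$, so that $h=4^{-k}$ and $N=N_k:=16^{36k}$. Set $F_k=e^{-2C_1N_k}F(4^{1-k})$. The ratio $N_{k+1}/N_k$ is constant, so $4^kN_k/2\ge2C_1N_{k+1}$ for $k$ large. Thus there is $k_0$, independent of $f_0$, such that $4^{1-k_0}\le\eta$ and
\[
F_k\le e^{-C_1N_k}\mathcal O_T+F_{k+1}\qquad\text{for }k\ge k_0 .
\]
Since $F_k\to0$, summation gives $F(\eta)\le F(4^{1-k_0})\le C\mathcal O_T$.

Finally, Lemma \ref{lem:ims} gives $\lambda_{n,j}\ge|n|-C|n|^{2/3}$ for $|n|$ large. As $T-\eta>\tau$,
\[
\|f(T)\|\le\sup_{n,j}e^{\tau|n|-(T-\eta)\lambda_{n,j}}\,F(\eta)\le C\mathcal O_T .
\]
This is \eqref{obs}. \qed

\section{Applications, comments, and open problems}\label{sec:appl}

\noindent\textbf{Proof of Corollary \ref{cor:all}.} If a normal geodesic avoids $\overline\omega$, then $\mathcal T(\overline\omega)=\infty$. If all of them meet $\omega$, the open sets $\{y:\p(x,y)\in\omega\}$, $x\in\mathbb R$, cover the circle. Finitely many suffice, so $\mathcal T(\omega)<\infty$. Theorem \ref{main} gives the first two assertions.

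We have $\p(x+k\ell,y)=\p(x,y+k\theta)$. So if $\theta/2\pi$ is irrational, every normal geodesic is dense. If it is rational, they are closed curves, and the complement of one of them contains a closed disc. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:rect}.} We have $\p(x,y)\in\omega_\epsilon$ if and only if, for some $k\in\mathbb Z$,
\[
x\in(a,b)+k\ell\qquad\text{and}\qquad y\in(0,\epsilon)-k\theta\pmod{2\pi}.
\]
The infimum of $\da$ on $(a,b)+k\ell$ is $kS+\da(a)$ for $k\ge0$, and $|k|S-\da(b)$ for $k<0$. Both $\da(a)$ and $S-\da(b)$ lie in $(0,S)$. So these infima are sorted by one of the two orderings $0,-1,1,-2,\dots$ or $-1,0,-2,1,\dots$ of the integers $k$, and $|t_m-mS/2|\le S$.

In either ordering, the first $m$ integers are consecutive. The corresponding $m$ open arcs cover the circle if $\gap_m(\theta)<\epsilon$. Their closures do not cover it if $\gap_m(\theta)>\epsilon$. Theorem \ref{main} then gives
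\begin{equation}\label{gaps}
\gap_m(\theta)<\epsilon\ \Longrightarrow\ T(\omega_\epsilon)\le t_m,\qquad
\gap_m(\theta)>\epsilon\ \Longrightarrow\ T(\omega_\epsilon)\ge t_{m+1}.
\end{equation}
This proves the formula. For (i), take $m=\lceil2\pi/\epsilon\rceil-1$ and use $\gap_m(\theta)\ge2\pi/m$.

By \eqref{gaps}, $T(\omega_\epsilon)=O(1/\epsilon)$ if and only if $\gap_m(\theta)=O(1/m)$. It is classical that this means that $\alpha=\theta/2\pi$ is badly approximable, and we recall why. If $|k\alpha-p|\le1/(4m)$ with $k\ge1$ and $p\in\mathbb Z$, then $0,\alpha,\dots,(m-1)\alpha$ lie within $1/(4k)$ of $k^{-1}\mathbb Z$, so $\gap_m(\theta)\ge\pi/k$. Hence a bound $\gap_m(\theta)\le C/m$ for all $m$ forces $|k\alpha-p|\ge c/k$. Conversely, for each $m$, Dirichlet's theorem gives coprime $p,k$ with $1\le k\le m$ and $|k\alpha-p|<1/m$. Then $\gap_m(\theta)\le6\pi/k$, and $k\ge cm$ if $\alpha$ is badly approximable. This proves (ii).

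For (iii), choose $m_k$ with $t_{m_k}\ge\Psi(\pi/k)$. The set $U_k=\{\theta:\gap_{m_k}(\theta)>\pi/k\}$ is open and contains $\frac{2\pi}k\mathbb Z$. By Baire's theorem, the angles outside $2\pi\mathbb Q$ that belong to infinitely many $U_k$ form a dense $G_\delta$ set. For such an angle, \eqref{gaps} and Corollary \ref{cor:all} give $\Psi(\pi/k)\le T(\omega_{\pi/k})<\infty$ for infinitely many $k$. \qed

\bigskip
\noindent\textbf{Tubular neighborhoods do not determine the minimal time.} Assume \ref{A2} and take $b<\ell/2$. Then $\omega_\epsilon$ lies in the maximal tubular neighborhood $\{|x|<\ell/2\}$ of $\mathcal Z$, which has full measure. This neighborhood, with its metric, its measure and its control zone, is the same for all $\theta$. Yet $T(\omega_\epsilon)$ is infinite for $\theta=0$ and finite when $\theta/2\pi$ is irrational. So no formula that only involves a tubular neighborhood of $\mathcal Z$ can give $T(\omega)$ under the assumptions of \cite{Van}.

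\bigskip
\noindent\textbf{Small twists.} For $\theta=0$, the set $\omega_\epsilon$ misses a horizontal strip, and we recover the obstruction of \cite{Koe,DKR}. Under \ref{A2}, every sufficiently small nonzero twist removes it. Indeed, for $m\ge2$ and $0<(m-1)|\theta|\le2\pi$, we have $\gap_m(\theta)=\max\{|\theta|,\,2\pi-(m-1)|\theta|\}$. For fixed $\epsilon$, \eqref{gaps} then gives
\[
T(\omega_\epsilon)=\frac{S(2\pi-\epsilon)}{2|\theta|}+O(1)\qquad\text{as }\theta\to0,\ \theta\ne0 .
\]

\bigskip
\noindent\textbf{Smooth coefficients.} Assumption \ref{A2} enters only through Proposition \ref{prop:bands}. We do not know whether Theorem \ref{main}(ii) holds under \ref{A1} alone.

\bigskip
\noindent\textbf{Borderline cases.} The two bounds of Theorem \ref{main} can differ, for instance for $\omega_\epsilon$ when $\epsilon$ is one of the numbers $\gap_m(\theta)$. We do not determine $T(\omega)$ in that situation, nor whether null-controllability holds at the time $T(\omega)$ itself.

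\end{document}
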